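# Hypergraph Matching with Limited Communication Needs Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on the number of rounds needed to find a large matching in a hypergraph with $n$ vertices. Suppose that the hyperedges are split adversarially among machines, each of which broadcasts $n\operatorname{polylog} n$ bits per round. In this model, graphs admit a constant-factor approximation in $O(\log\log n)$ rounds. We show that hypergraphs of rank $\lfloor\log n\rfloor$ with at most $n^2$ hyperedges need $\Omega(\log n/\log\log n)$ rounds, even for a polylogarithmic approximation factor. This is tight, and it shows that the local max algorithm is round-optimal on these inputs up to a factor $O(\log\log n)$.

For unbounded rank and messages of $n^s$ bits, with constant $s\ge3$, the best approximation factor in $T\le n^{1/4}$ rounds is $n/T^2$, up to a factor $O(\log^2 n)$. In dynamic streams with $n\operatorname{polylog}n$ space, a polylogarithmic approximation needs $\Omega(d\log\log n)$ passes for rank $2\le d\le(\log n)^{0.99}$, and $\Omega(\log n/\log\log n)$ passes for rank $\lfloor\log n\rfloor$.

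## 1 Introduction

We study how often machines must synchronize to find a large matching in a hypergraph whose $m$ hyperedges are spread among them. Reinstädtler, Schulz, Sitchinava and Walliser [23] compute maximal matchings with the *local max* algorithm. It draws random priorities, selects every hyperedge that beats all its neighbors, and repeats this $O(\log m)$ times. They extend it to MapReduce and suggest running it on several GPUs. It suits such settings because each machine only has to report one priority per vertex in each iteration.

For graphs, logarithmically many rounds are far from optimal. Round compression reduces their number to $O(\log\log n)$ [7,11]. For constant-factor approximations, this is possible even if the machines only exchange sketches of near-linear size [4]. We show that no such protocol exists for hypergraphs in general.

*Our Contribution.* In the *broadcast model*, the hyperedges are split adversarially, and every machine sends one message to all others per round. Our lower bounds hold for unit weights, randomized protocols and unlimited local computation.

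- **Near-linear messages.** With $n\operatorname{polylog}n$ bits per message, a polylogarithmic approximation needs $\Omega(\log n/\log\log n)$ rounds for rank $\lfloor\log n\rfloor$ and $m\le n^2$. The known filtering algorithm matches this bound (Theorem 1, Corollary 1).
- **Fixed rank.** For fixed rank $d$ and messages of $n^s$ bits, $s\ge2$, filtering finds a maximal matching in $O(1+d/s)$ rounds. Even an $n^{0.99}$-approximation needs $\Omega(d/s)-1$ rounds (Corollary 1).
- **Unbounded rank.** With messages of $n^s$ bits, for constant $s\ge3$, the best factor in $T\le n^{1/4}$ rounds lies between $\Omega(n/(T\log n)^2)$ and $O(n/T^2)$ (Theorem 2). It follows that combinatorial auctions with general valuations and polynomial communication need polynomially many rounds to reach the classical factor $O(\sqrt n)$.
- **Dynamic streams.** With $n\operatorname{polylog}n$ space, a polylogarithmic approximation needs $\Omega(d\log\log n)$ passes for $2\le d\le(\log n)^{0.99}$. For $d=\lfloor\log n\rfloor$ it needs $\Omega(\log n/\log\log n)$ passes. Here $m$ is unrestricted (Theorem 3, Corollary 2).

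The main construction gives every machine a uniformly random labelled tree whose root-to-leaf paths are its hyperedges. The trees are correlated so that all but one path of each machine meet a small hidden set of vertices. The machines can find this set only by comparing their trees, a few levels per round.

Two limits should be noted. The bounds do not apply to the general massively parallel (MPC) model, in which the whole input may be redistributed in every round. For fixed rank $d\ge3$ and near-linear space, we do not determine the number of passes.

Section 2 fixes notation and models, and Section 3 reviews earlier work. Section 4 treats the broadcast model and Section 5 treats dynamic streams. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Basic Concepts

**Hypergraphs.** A hypergraph has a set of $n$ vertices and a set of $m$ nonempty vertex subsets, its hyperedges. Its *rank* is the largest size of a hyperedge. It is *$d$-partite* if the vertices are divided into $d$ parts and each hyperedge has exactly one vertex in every part. Isolated vertices are allowed.

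**Matching.** A matching is a set of pairwise disjoint hyperedges, and $\nu$ is the largest size of a matching. An *$\alpha$-approximation* outputs, on every input and with probability at least $2/3$, a matching of size at least $\nu/\alpha$. In rank $d$, every maximal matching has size at least $\nu/d$.

**Information.** Logarithms are binary, and $[r]=\{1,\dots,r\}$. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. Besides the chain rule and data processing, we use three standard facts.

- **(F1)** If $X_1,\dots,X_r$ are independent given $W$, then $\sum_i I(M;X_i\mid W)\le H(M)$.
- **(F2)** If $X$ and $Y$ are independent given $W$, then $I(M;X\mid W)\le I(M;X\mid W,Y)$.
- **(F3)** The total variation distance of $Q$ and $P$ is at most $\sqrt{\mathrm{KL}(Q\|P)}$.

### 2.2 Computational Models

In the *broadcast model*, $k$ machines know the vertex set, and the hyperedges are partitioned among them arbitrarily. In each round, all machines simultaneously send a message of bounded length to all others. At the end, every machine outputs some of its own hyperedges. Public and private coins are allowed.

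An iteration of local max takes two rounds with messages of $O(n\log m)$ bits. The machines first announce their best priority at every vertex and then the newly matched vertices. Adaptive linear sketches can also be computed in this model, since the machines can sketch their own hyperedges and add the results.

A *dynamic stream* is a sequence of insertions of absent hyperedges and deletions of present ones. An algorithm with bounded space reads the sequence $p$ times and then outputs a matching of the final hypergraph.

Both lower bounds use the following one-way version of the sampling protocol of Braverman and Rao [10].

**Lemma 1.** *Consider a protocol on a random input, and select $\ell\ge1$ of its messages. For a selected message, let $Q$ be its law given the sender's input, the public coins and the earlier rounds. Suppose that its readers can all compute the same distribution $P$, with $\mathbb E\,\mathrm{KL}(Q\|P)\le I_0$. For every $\varepsilon\in(0,1)$, the selected messages can be replaced by messages of $O(\ell(I_0+1)/\varepsilon)$ bits, without adding rounds. The two protocols can be coupled to give the same output with probability at least $1-\varepsilon$.*

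*Proof.* Given the inputs, the public coins and the transcript, the private coins of different parties are independent. The law of a party's coins then depends on no other party's input. We may therefore let each party resample its private coins from this law before every action.

Put $\delta=\varepsilon/(3\ell)$ and $J=\lceil(I_0+1)/\delta\rceil$, and let $U$ be the set of possible messages. Public coins provide independent uniform points $(u_i,p_i)\in U\times[0,1]$. Each point has a random tag of $J+\lceil2\log(1/\delta)\rceil$ bits. The sender takes the first $i$ with $p_i\le Q(u_i)$, so that $u_i$ has law $Q$, and sends its tag. The readers take the first index $i\le|U|/\delta$ that has this tag and satisfies $p_i\le2^JP(u_i)$.

Decoding can fail in three ways.

- The sender's index, whose mean is $|U|$, exceeds $|U|/\delta$. This has probability at most $\delta$.
- The sample satisfies $\log(Q(u_i)/P(u_i))>J$. The negative part of this logarithm has mean at most $1$, so this has probability at most $(I_0+1)/J\le\delta$.
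- Another candidate has the same tag. The expected number of candidates is at most $2^J/\delta$, so this has probability at most $\delta$.

A union bound over the selected messages, in the execution where all are decoded correctly, finishes the proof. ∎

## 3 Related Work

*Matching in Graphs.* The filtering method of Lattanzi et al. [19] repeatedly matches a sample of the remaining edges. Ahn, Guha and McGregor [1] brought sketching to dynamic graph streams. Czumaj et al. [11] introduced round compression, and Behnezhad, Hajiaghayi and Harris [7] obtained a maximal matching in $O(\log\log n)$ MPC rounds with linear memory.

Assadi et al. [4] gave a sketching algorithm with $O(\log\log n)$ passes and near-linear space for constant-factor approximation. They also proved a matching lower bound for dynamic streams, following the one-pass bound of Dark and Konrad [12]. Section 5 is a $d$-dimensional version of their recursion.

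Dobzinski, Nisan and Oren [14], Alon et al. [2], and Braverman and Oshman [9] prove round lower bounds when every vertex on one side is a separate player with short messages. In our model a machine may spend its whole budget on a few vertices, and graphs need only $O(\log\log n)$ rounds by [4]. The idea of hiding one private vertex among commonly held ones comes from [14]. Our round elimination follows the method of Miltersen et al. [21] and its multiparty form in [2].

*Matching in Hypergraphs.* For large rank $d$, the best polynomial-time factor is $(1/4+o(1))d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [15,18]. Blelloch and Brady [8] find a maximal matching with linear expected work and polylogarithmic depth. Without deletions, one streaming pass gives a factor close to $d$, even with weights [24].

In the MPC model, Hanguir and Stein [17] use filtering to obtain $O(\log n)$ rounds with memory $O(nd)$. Dhulipala et al. [13] obtain a factor close to $d$ in about $\sqrt{\log\Delta}$ rounds for fixed $d$, where $\Delta$ is the maximum degree. Strong unconditional MPC lower bounds would imply new circuit lower bounds [25]. For approximation in dynamic streams with near-linear space, we know of no earlier pass bound for hypergraphs beyond the $\Omega(\log\log n)$ inherited from graphs.

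*Related Problems.* In combinatorial auctions with $n$ items and general valuations, polynomial communication achieves the factor $O(\sqrt n)$ [20], but not $n^{1/2-\varepsilon}$ [22]. Dobzinski, Nisan and Oren [14] asked how much interaction efficient allocation requires. For subadditive valuations, they reach a polylogarithmic factor in logarithmically many rounds. Assadi [3] showed that $\Omega(\log n/\log\log n)$ rounds are necessary for this.

## 4 Rounds for Hypergraph Matching

We first prove a lower bound with free parameters and then compare it with simple protocols.

### 4.1 Lower Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d,b\ge2$ and $\alpha,\lambda\ge1$ be integers, and let $n\ge4\alpha bd^2$. Consider a broadcast protocol for $k=2\alpha bd$ machines with messages of $\lambda n$ bits. If it is an $\alpha$-approximation on $d$-partite hypergraphs with $n$ vertices and at most $nb^{d-1}$ hyperedges, then its number of rounds satisfies*
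$$T\ \ge\ \frac{d\log b}{C\log(\alpha bd\lambda)}-1 .$$

We describe one gadget and show that short messages cannot solve it. We then use many copies of the gadget to handle messages of $\lambda n$ bits.

**The Gadget.** A gadget of depth $D$ has parts $V_0,\dots,V_D$. The part $V_0=[k]$ has one vertex per machine, and every other part has $k+b-1$ vertices. The *hidden data* $\Theta$ consists of the following independent uniform choices.

- For each $l\in[D]$, an ordering of $V_l$. Its $i$-th vertex, for $i\in[k]$, is the *private vertex* of machine $i$. Its last $b-1$ vertices are the *hubs*.
- For each machine $i$, a string $z_i\in[b]^D$.

Machine $i$ receives a labelled complete $b$-ary tree $X_i$ of depth $D$, whose nodes are strings over $[b]$. The children of a node $u$ of depth $l-1$ are labelled by $b$ distinct vertices of $V_l$, as follows.

- If $u$ is a prefix of $z_i$, the child on the path $z_i$ gets the private vertex of machine $i$. The other children get the hubs, in their order.
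- Otherwise, the labels form an independent uniform tuple of $b$ distinct vertices.

Each leaf of $X_i$ gives a hyperedge, consisting of $i\in V_0$ and the labels on its path. All these hyperedges are distinct. The hyperedge of the leaf $z_i$ is called *special*.

The construction has three properties.

- **(P1)** The $k$ special hyperedges are disjoint, so $\nu=k$. Every other hyperedge contains a hub, at the level where its path leaves $z_i$. A matching without special hyperedges thus has size at most $D(b-1)$.
- **(P2)** For each fixed $i$, the label tuples in $X_i$ are independent and uniform, and $X_i$ is independent of $z_i$. Indeed, one private vertex and the hubs form a uniform tuple, whatever position the private vertex takes.
- **(P3)** Given $\Theta$, the trees are independent.

In the *guessing problem*, each machine outputs one leaf. The machines succeed if at least one machine $i$ outputs $z_i$.

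**Claim 1.** *Let $h\ge1$ and $D\ge(T+1)h$. A protocol with $T$ rounds and messages of $S$ bits solves the guessing problem with probability at most*
$$kb^{-h}+T\sqrt{kS/b^h}.$$

*Proof.* For $T=0$, property (P2) shows that each guess is correct with probability $b^{-D}$. For $T\ge1$, we construct a protocol with $T-1$ rounds for depth $D-h$ whose success probability is smaller by at most $\sqrt{kS/b^h}$. By averaging, we may assume that the given protocol is deterministic.

Let $A_i$ be the labels in the top $h$ levels of $X_i$, and let $y_i$ be the first $h$ symbols of $z_i$. For $y\in[b]^h$, let $X_{i,y}$ be the labelled subtree below $y$. Write $X^*$ for the subtrees $X_{i,y_i}$ of all machines, together with the remaining symbols of the strings $z_i$. Then $X^*$ is distributed as a gadget of depth $D-h$ and is independent of $(A,y)=(A_i,y_i)_{i\in[k]}$. All other subtrees are uniform and independent of everything else.

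Let $M_i$ be the first message of machine $i$. Given $(A,y,X^*)$, these messages are independent, and the law of $M_i$ depends only on $(A_i,y_i,X_{i,y_i})$. Compare this with an ideal experiment that draws each $M_i$ independently from its law given $A_i$ alone. By (P2) and (F1), the relative entropy between the real and the ideal law of $(A,y,X^*,M)$ is
$$\sum_{i=1}^k I(M_i;X_{i,y_i}\mid A_i,y_i)
=\sum_{i=1}^k b^{-h}\sum_{y\in[b]^h}I(M_i;X_{i,y}\mid A_i)\le \frac{kS}{b^h}.$$

The new protocol draws $(A,y,M)$ from the ideal experiment with public coins. Machine $i$ places its own input below $y_i$. It privately samples its other subtrees, conditioned on its first message being $M_i$, or arbitrarily if this is impossible. The machines then run rounds $2,\dots,T$ and output the last $D-h$ symbols of their guesses.

If $(A,y,X^*,M)$ had the real law, this procedure would reproduce the original execution exactly. By (F3), the loss is at most $\sqrt{kS/b^h}$. ∎

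The next claim uses the direct-sum method of Bar-Yossef et al. [5]. That method bounds information conditioned on the hidden data. We can remove this conditioning cheaply because $\Theta$ is short, although the trees are large.

**Claim 2.** *Suppose that a protocol as in Theorem 1 has $T\le d$ rounds. Then some protocol with $T$ rounds and messages of $O(\alpha d^3k^3\lambda)$ bits solves the guessing problem of depth $d-1$ with probability greater than $1/(5\alpha)$.*

*Proof.* A gadget of depth $d-1$ has at most $2dk$ vertices. Take $G=\lfloor n/(2dk)\rfloor\ge n/(4dk)$ independent, vertex-disjoint copies, and give machine $i$ its tree from every copy. The resulting hypergraph has at most $nb^{d-1}$ hyperedges and $\nu=Gk$. Fix the coins so that the protocol succeeds on this distribution with probability at least $2/3$.

Every copy contributes at most $k$ hyperedges to a matching. By (P1), it contributes at most $bd=k/(2\alpha)$ if none of them is special. A matching of size $Gk/\alpha$ therefore contains a special hyperedge in at least a $1/(2\alpha)$ fraction of the copies.

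To solve a single gadget, choose $g\in[G]$ and the hidden data $\Theta^{-g}$ of all other copies with public coins. Place the input in copy $g$. By (P3), the machines can privately sample their trees in the other copies. They run the protocol, and each machine guesses the leaf of an output hyperedge in copy $g$, if it has one. This succeeds with probability at least $1/(3\alpha)$.

Let $\Pi$ be the transcript, and let $X^g$ be the trees of copy $g$. We have $H(\Theta^g)=O(dk^2)$ and $H(\Pi)\le Tk\lambda n$. By (F1),
$$I(\Pi;X^g\mid g,\Theta^{-g})\le H(\Theta^g)+I(\Pi;X^g\mid g,\Theta^1,\dots,\Theta^G)
\le O(dk^2)+\frac{Tk\lambda n}{G}=O(d^2k^2\lambda).$$

For each message, let $P$ be its law given the public coins and the earlier rounds. Every machine can compute $P$. By the chain rule, the displayed quantity bounds $\mathbb E\,\mathrm{KL}(Q\|P)$. Apply Lemma 1 to the at most $kd$ messages, with $\varepsilon=1/(10\alpha)$. The success probability remains at least $1/(3\alpha)-1/(10\alpha)>1/(5\alpha)$. ∎

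*Proof of Theorem 1.* We may assume $T\le d$. The message length $S$ in Claim 2 is polynomial in $\alpha bd\lambda$. Hence there is an integer $h=O(\log(\alpha bd\lambda)/\log b)$ with
$$kb^{-h}+d\sqrt{kS/b^h}\le\frac1{5\alpha}.$$
Claims 1 and 2 force $(T+1)h>d-1\ge d/2$. ∎

### 4.2 Matching Upper Bounds

The following lemma is the filtering algorithm of [17,19], stated for our model.

**Lemma 2.** *For $r\ge4$, a maximal matching in rank $d$ can be computed with probability $1-e^{-\Omega(n)}$ in $O(1+\log m/\log r)$ rounds, with messages of $O(rnd\log n)$ bits.*

*Proof.* Call a hyperedge *active* if it avoids the current matching. In one round, the machines announce their numbers of active hyperedges, with total $m'$. In the next, they broadcast each active hyperedge with probability $\min\{1,rn/m'\}$. All machines then extend the matching greedily by the sample, which has size at most $2rn$ with probability $1-e^{-\Omega(n)}$.

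If $m'\le rn$, this finishes the computation. Otherwise, a fixed vertex set containing at least $2m'/r$ active hyperedges contains no sampled one with probability at most $e^{-2n}$. There are $2^n$ vertex sets, and the set of unmatched vertices contains no sampled hyperedge. Thus $m'$ drops by a factor $r/2$, except with probability $e^{-\Omega(n)}$. A union bound over the at most $n+1$ iterations completes the proof. ∎

**Corollary 1.** *The following hold in the broadcast model.*

*(a) Let the rank be $\lfloor\log n\rfloor$ and $m\le n^2$. A $\operatorname{polylog}n$-approximation with messages of $n\operatorname{polylog}n$ bits needs $\Omega(\log n/\log\log n)$ rounds, already for polylogarithmically many machines. A maximal matching can be found in $O(\log n/\log\log n)$ rounds with messages of $O(n\log^3n)$ bits.*

*(b) Fix $d\ge2$ and $s\ge2$, let $n$ be large, and allow messages of $n^s$ bits. In rank $d$, an $n^{0.99}$-approximation needs $\Omega(d/s)-1$ rounds. A maximal matching can be found in $O(1+d/s)$ rounds.*

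*Proof.* For (a), apply Theorem 1 with $b=2$ and Lemma 2 with $r=\log n$. For (b), take $b=\lceil n^{0.005}\rceil$, $\alpha=\lceil n^{0.99}\rceil$, $\lambda=\lceil n^{s-1}\rceil$ and $r=n^{s/4}$. ∎

Without a bound on the rank, we obtain the trade-off between rounds and approximation up to logarithmic factors.

**Theorem 2.** *Fix $s\ge3$. Consider hypergraphs of arbitrary rank on $n$ vertices, at most $n$ machines and messages of $n^s$ bits. For $1\le T\le n^{1/4}$, the best approximation factor achievable in $T$ rounds is $\Omega(n/(T\log n)^2)$ and $O(n/T^2)$.*

*Proof.* For the lower bound, apply Theorem 1 with $b=2$, $\lambda=\lceil n^{s-1}\rceil$, $d=\lceil C'T\log n\rceil$ and $\alpha=\lfloor n/(8d^2)\rfloor$. If $C'$ is large enough in terms of $s$, more than $T$ rounds are needed.

For the upper bound, it suffices to use $O(T)$ rounds. We can then rescale $T$, and for bounded $T$ a single hyperedge is good enough. We compute two matchings and return the larger one.

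There are at most $(n+1)^T$ hyperedges of size at most $T$. Lemma 2 with $r=n$ finds a maximal matching among them in $O(T)$ rounds. This is a $T$-approximation for these hyperedges.

Among the larger hyperedges, the optimum is at most $n/T$. We run $T$ steps of the greedy algorithm that always takes a smallest available hyperedge [16], using one round per step. If it finds $T$ hyperedges, its factor is at most $n/T^2$.

Otherwise it has terminated, and its factor is at most $2\sqrt n$. Indeed, an optimal hyperedge of size at most $\sqrt n$ meets a chosen hyperedge that is no larger. Each such chosen hyperedge meets at most $\sqrt n$ optimal ones, and at most $\sqrt n$ optimal hyperedges have size above $\sqrt n$.

The overall factor is at most $T+\max\{n/T^2,2\sqrt n\}=O(n/T^2)$. ∎

**Extension to Combinatorial Auctions.** View vertices as items and machines as bidders. A bidder has value $1$ for a bundle that contains one of its hyperedges, and value $0$ otherwise. On a single gadget, the optimal welfare is $k$, and an allocation of welfare $w$ gives a matching of size $w$.

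Take $b=2$, $D=\Theta(T\log n)$ and $k=\Theta(n/D)$. By (P1) and Claim 1, a protocol with $T$ rounds and polynomial communication obtains welfare above $D$ with probability $o(1)$. Its factor is therefore $\Omega(n/(T\log n)^2)$. In particular, reaching the factor $O(\sqrt n)$ takes $\Omega(n^{1/4}/\log n)$ rounds.

## 5 Passes in Dynamic Streams

A streaming algorithm need not be a linear sketch, so Theorem 1 does not apply to it directly. We use a second construction, which for $d=2$ recovers the lower bound of [4].

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\alpha,\lambda,p\ge1$ be integers such that*
$$\log\frac nd\ \ge\ C\left(e^{2p/(d-1)}-1\right)\bigl(\log\lambda+(d+p)\log(\alpha dp)\bigr).\tag{1}$$
*Then no dynamic streaming algorithm with $p$ passes and $\lambda n$ bits of space is an $\alpha$-approximation on $d$-partite hypergraphs with $n$ vertices.*

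Alice inserts a set $A$ of hyperedges, and Bob then deletes a set $B\subseteq A$. An algorithm with $p$ passes gives a protocol with $T=2p-1$ alternating messages, after which Bob produces the output.

### 5.1 The Instances

The construction has integer parameters $\gamma\ge2$ and $c_1,\dots,c_T$, fixed below. An instance of level $t$ has $N_t$ vertices per part, where $N_0=1$ and $N_t=\gamma c_tN_{t-1}$.

At level $0$ there is one possible hyperedge, which we call *special*. Alice inserts it with probability $1/2$. Bob has no input and deletes nothing.

At level $t\ge1$, put $c=c_t$, $b=\gamma c$ and $L=b-c$. Cut every part into $b$ blocks of $N_{t-1}$ vertices. A *cell* $x\in[b]^d$ selects one block in each part. The *holder* is Alice if $t$ is odd and Bob if $t$ is even. The other party is the *selector*.

For every cell $x$, the holder receives an independent input $X_x$, distributed like that party's input at level $t-1$.

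The selector receives independent uniform permutations $\sigma=(\sigma_1,\dots,\sigma_d)$ of $[b]$, which act on cells coordinatewise. They define the *window* $Z=\sigma([L]^d)$ and the *diagonal cells* $x^j=\sigma(j,\dots,j)$ for $j\in[L]$. We write $X_j$ for $X_{x^j}$. The selector also receives:

- the input $X_x$ for every non-diagonal cell $x\in Z$;
- for every $j\in[L]$, an input $Y_j$ drawn given $X_j$, so that $(X_j,Y_j)$ is an instance of level $t-1$.

In each cell, the holder's set of hyperedges is the one determined by $X_x$. In a diagonal cell, the selector's set is determined by $Y_j$. In the other cells of the window, the selector copies the holder's set. Outside the window, a selecting Alice inserts everything and a selecting Bob deletes nothing. By induction, $B\subseteq A$.

The special hyperedges of level $t$ are those of the diagonal instances. Let $\Lambda_t=N_t(1-1/\gamma)^t$ be their number.

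**Claim 3.** *The special hyperedges are disjoint, and each is present in $A\setminus B$ independently with probability $1/2$. Some set of at most $dtN_t/\gamma$ vertices meets all other hyperedges of $A\setminus B$.*

*Proof.* The diagonal instances are independent and use disjoint blocks. The other cells of the window contain no hyperedge of $A\setminus B$. Every cell outside the window uses one of $dc$ blocks, which together have $dN_t/\gamma$ vertices. The claim follows by induction, since $LN_{t-1}\le N_t$. ∎

### 5.2 Eliminating Messages

A *level-$t$ protocol* has $t$ alternating messages, the first from the holder. Bob then outputs a set of possible hyperedges. Count $+1$ for each present special hyperedge in this set and $-1$ for each absent one, and divide by $\Lambda_t$. The result lies in $[-1,1]$, and its expectation is the *score* of the protocol. Every level-$0$ protocol has score $0$.

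**Claim 4.** *Let $\varepsilon\in(0,1)$. A level-$t$ protocol with messages of $S$ bits yields a level-$(t-1)$ protocol with messages of $O(t^2(S/L+1)/\varepsilon)$ bits. The score decreases by at most $2\varepsilon+2\sqrt{S/c^d}$.*

*Proof.* By averaging, assume that the protocol is deterministic. We embed the smaller instance as in Barak et al. [6]. Let $W_0$ consist of $\sigma$ and the inputs in the non-diagonal cells of the window. Choose $j\in[L]$ uniformly, and put
$$W=(W_0,\ j,\ X_1,\dots,X_{j-1},\ Y_{j+1},\dots,Y_L).$$
Then $W$ is independent of $(X_j,Y_j)$.

The parties draw $W$ publicly and use their own instance as $(X_j,Y_j)$. The holder privately samples the cells outside the window, and each $X_i$ with $i>j$ given $Y_i$. The selector privately samples each $Y_i$ with $i<j$ given $X_i$. They run the protocol, and Bob keeps the part of his output in cell $x^j$. This preserves the score.

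*Shortening the later messages.* Let $\Pi$ be the transcript. By (F2) and the chain rule,
$$I(\Pi;X_j\mid Y_j,W)\le\frac1L\sum_{i=1}^L I(\Pi;X_i\mid W_0,Y_1,\dots,Y_L,X_1,\dots,X_{i-1})\le\frac{tS}{L}.$$
The same argument in reverse order gives $I(\Pi;Y_j\mid X_j,W)\le tS/L$.

For each message, let $P$ be its law given the reader's embedded input, $W$ and the earlier messages. Apply Lemma 1 with $I_0=tS/L$ to all messages except the first, $M$. This gives the stated length and costs at most $2\varepsilon$ in the score. From the second message on, the protocol depends only on $W$, $M$, the embedded inputs and fresh coins.

*Removing the first message.* We use the window argument of Dark and Konrad [12] in $d$ dimensions. For a cell $x$ and a set $R$ of other cells, put
$$f(x,R)=I\bigl(M;X_x\mid (X_{x'})_{x'\in R}\bigr).$$
By (F2), $f$ is nondecreasing in $R$. Given $\sigma$ and $j$, the rest of $W$ is a randomized function of the inputs in $Z\setminus\{x^j\}$. Likewise, $Y_j$ is a randomized function of $X_j$, using independent randomness. Data processing gives
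$$I(M;X_j,Y_j\mid W)\le\mathbb E\, f(x^j,Z\setminus\{x^j\}).$$

For $u\in[c]^d$, let $Z_u=u+\{0,\dots,L-1\}^d\subseteq[b]^d$. For every fixed $u$, the pair $(\sigma(u),\sigma(Z_u))$ has the same law as $(x^j,Z)$. All cells of $Z_u\setminus\{u\}$ follow $u$ in lexicographic order. For every fixed $\sigma$, monotonicity and the chain rule therefore give
$$\sum_{u\in[c]^d}f\bigl(\sigma(u),\sigma(Z_u\setminus\{u\})\bigr)\le H(M)\le S .$$

Thus $I(M;X_j,Y_j\mid W)\le S/c^d$. By (F3), drawing $(W,M)$ publicly and independently of the input changes the experiment by at most $\sqrt{S/c^d}$ in total variation. The first message is then no longer sent. ∎

*Proof of Theorem 3.* Put $\varepsilon=1/(100\alpha T)$ and $\gamma=C_0\alpha dT^3$, where $C_0$ is a large absolute integer. Let $c_t$ be the least positive integer with
$$c_t^{\,d-1}\ge2d\lambda\gamma^{T+3}N_{t-1}.\tag{2}$$
Then
$$\log N_t\le\frac d{d-1}\log N_{t-1}+\log(2\gamma)+\frac{\log(2d\lambda\gamma^{T+3})}{d-1},$$
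and hence
$$\log N_T\le\left(e^{T/(d-1)}-1\right)\left((d-1)\log(2\gamma)+\log(2d\lambda\gamma^{T+3})\right).$$
For large $C$, condition (1) implies $dN_T\le n$. Increase $c_T$ as far as this inequality allows. Then (2) still holds and $n\le2dN_T$. The remaining vertices stay isolated.

Suppose that the streaming algorithm exists, and put $q=\lceil\Lambda_T/(4\alpha)\rceil$. Bob outputs the first $q$ hyperedges of its answer, or nothing if there are fewer.

By Claim 3 and Chebyshev's inequality, $\nu\ge\Lambda_T/4$ with probability at least $0.99$. With probability at least $0.65$, Bob therefore outputs $q$ disjoint present hyperedges. At most $dTN_T/\gamma\le q/10$ of them are not special. In every other case, he outputs at most $q$ absent special hyperedges. The score is thus at least
$$(0.65\cdot0.9-0.35)\,\frac q{\Lambda_T}>\frac1{20\alpha}.$$

Let $S_t=2d\lambda\gamma^{T-t}N_t$. The level-$T$ protocol has messages of at most $S_T$ bits. Claim 4 turns length $S_t$ into length $O(\alpha T^3)\,S_t/(\gamma c_t)$, which is at most $S_{t-1}$ for large $C_0$. By (2), we have $c_t^d\ge\gamma^2S_t\ge S_t/\varepsilon^2$, so each step loses at most $4\varepsilon$ in the score.

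After $T$ steps, we obtain a level-$0$ protocol with score greater than $1/(20\alpha)-1/(25\alpha)>0$. This is a contradiction. ∎

**Corollary 2.** *Consider $\operatorname{polylog}n$-approximations in dynamic streams of rank $d$.*

*(a) With space $n\operatorname{polylog}n$ and $2\le d\le(\log n)^{0.99}$, they need $\Omega(d\log\log n)$ passes.*

*(b) With space $n\operatorname{polylog}n$ and $d=\lfloor\log n\rfloor$, they need $\Omega(\log n/\log\log n)$ passes.*

*(c) For fixed $d\ge2$ and $s\ge1$, space $n^s$ and large $n$, they need $\Omega(d/s)$ passes.*

*Proof.* For (a), let $2p\le0.005(d-1)\ln\log n$. The right side of (1) is then $O((\log n)^{0.995}(\log\log n)^2)$.

For (b) and (c), use $e^x-1\le2x$ for $0\le x\le1$. When $2p\le d-1$, the right side of (1) is $O(p\log\log n)$ and $O((ps/d)\log n)$, respectively. Thus (1) holds whenever $p$ is at most a sufficiently small constant times the claimed bound. ∎

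## 6 Conclusion

The doubly logarithmic round complexity of graph matching does not extend to general hypergraphs in the broadcast model or in dynamic streams. For logarithmic rank, polynomially many hyperedges and near-linear broadcasts, filtering is round-optimal and local max is within a factor $O(\log\log n)$ of it. With polynomial messages and unbounded rank, $T\le n^{1/4}$ rounds give the factor $n/T^2$, up to logarithmic terms.

The main remaining case is fixed rank with near-linear space. Already for rank $3$, our bound is $\Omega(\log\log n)$ passes, while filtering uses $O(\log n/\log\log n)$ iterations. It is also open whether the freedom to redistribute all hyperedges in the MPC model permits $O(\log\log n)$ rounds.

## References

1. Ahn, K.J., Guha, S., McGregor, A.: Analyzing graph structure via linear measurements. SODA (2012)
2. Alon, N., Nisan, N., Raz, R., Weinstein, O.: Welfare maximization with limited interaction. FOCS (2015)
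3. Assadi, S.: Combinatorial auctions do need modest interaction. EC (2017)
4. Assadi, S., Behnezhad, S., Konrad, C., Naidu, K.K., Sundaresan, J.: Settling the pass complexity of approximate matchings in dynamic graph streams. SODA (2025)
5. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. 68 (2004)
6. Barak, B., Braverman, M., Chen, X., Rao, A.: How to compress interactive communication. STOC (2010)
7. Behnezhad, S., Hajiaghayi, M., Harris, D.G.: Exponentially faster massively parallel maximal matching. FOCS (2019)
8. Blelloch, G.E., Brady, A.C.: Parallel batch-dynamic maximal matching with constant work per update. arXiv:2503.09908 (2025)
9. Braverman, M., Oshman, R.: A rounds vs. communication tradeoff for multi-party set disjointness. FOCS (2017)
10. Braverman, M., Rao, A.: Information equals amortized communication. FOCS (2011)
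11. Czumaj, A., Łącki, J., Mądry, A., Mitrović, S., Onak, K., Sankowski, P.: Round compression for parallel matching algorithms. STOC (2018)
12. Dark, J., Konrad, C.: Optimal lower bounds for matching and vertex cover in dynamic graph streams. CCC (2020)
13. Dhulipala, L., Dinitz, M., Łącki, J., Mitrović, S.: Parallel set cover and hypergraph matching via uniform random sampling. arXiv:2408.13362 (2024)
14. Dobzinski, S., Nisan, N., Oren, S.: Economic efficiency requires interaction. STOC (2014)
15. Hajiaghayi, M., Mittal, D.: Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662 (2026)
16. Halldórsson, M.M., Kratochvíl, J., Telle, J.A.: Independent sets with domination constraints. Discrete Appl. Math. 99 (2000)
17. Hanguir, O., Stein, C.: Distributed algorithms for matching in hypergraphs. arXiv:2009.09605 (2020)
18. Hu, M., Ma, J., Wu, J., Zhang, A., Chen, Y.: Almost tight bound for weighted $k$-set packing. arXiv:2612.06893 (2026)
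19. Lattanzi, S., Moseley, B., Suri, S., Vassilvitskii, S.: Filtering: a method for solving graph problems in MapReduce. SPAA (2011)
20. Lavi, R., Swamy, C.: Truthful and near-optimal mechanism design via linear programming. FOCS (2005)
21. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. 57 (1998)
22. Nisan, N.: The communication complexity of approximate set packing and covering. ICALP (2002)
23. Reinstädtler, H., Schulz, C., Sitchinava, N., Walliser, F.: Efficient parallel algorithms for hypergraph matching. arXiv:2602.22976 (2026)
24. Reinstädtler, H., et al.: Semi-streaming algorithms for hypergraph matching. ESA (2025)
25. Roughgarden, T., Vassilvitskii, S., Wang, J.R.: Shuffles and circuits (on lower bounds for modern parallel computation). SPAA (2016)
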